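\documentclass[12pt]{article}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\dist}{\mathrm{dist}}

\title{A Sharp Threshold for the Sell or Hold Problem in Lipschitz Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete sell or hold problem (DSHP) asks how to sell $k$ of $n$
assets over two stages. We let each future price be a Lipschitz
function of arbitrarily many common Gaussian factors, plus independent
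Gaussian noise whose standard deviation is a fixed fraction
$\kappa\in(0,1]$ of that asset's Lipschitz bound. Let $\sigma$ be the
largest Lipschitz bound and $\alpha=\max\{0,\frac32-(1+\kappa)^2\}$. We
give a randomized polynomial-time algorithm with additive error
$\sigma k^{\alpha}(\log n)^{O(1)}$. The exponent $\alpha$ is optimal
unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Thus the achievable error
drops from polynomial to polylogarithmic at $\kappa=\sqrt{3/2}-1$. In
particular, it is polylogarithmic for all jointly normal prices whose
correlation matrix has least eigenvalue at least $0.05$. The polynomial
lower bound uses piecewise linear prices, and we do not know whether it
extends to jointly normal ones.
\end{abstract}

\section{Introduction}
A manager who must sell $k$ of $n$ assets can sell some today and choose
the others once next period's prices are known. He, Ahmed and Nemhauser
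\cite{H12} introduced this {\it sell or hold} problem, proved it NP-hard
for a list of scenarios, and gave a
$\max\{\frac12,\frac kn\}$-approximation. Du \cite{D14} showed that it
stays NP-hard with three price values $V_S<V_M<V_L$, and gave a
$V_M/V_L$-approximation for that case. Both guarantees allow a loss
proportional to the size of the sale. Du ended by asking how the
complexity changes when the correlations among prices are restricted.

The usual description of such correlations is a {\it factor model}. Each
price has a {\it systematic} part, driven by common factors, and an
independent {\it specific} part. We allow any number of Gaussian
factors, and any Lipschitz dependence on them, so that option payoffs
are included. We show that the worst-case additive approximability of
DSHP is governed by the ratio $\kappa$ of specific risk to systematic
sensitivity. Measured in units of the volatility of one asset, the error
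has exponent
\[
\alpha=\max\{0,\ \tfrac32-(1+\kappa)^2\}
\]
in $k$. Theorem \ref{thm:alg} attains this exponent up to powers of
$\log n$. Theorems \ref{thm:hard} and \ref{thm:normal} show that it
cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For jointly
normal prices, it follows that if $5\%$ of each asset's variance is
specific, then the loss on the entire sale is at most the largest
volatility times a power of $\log n$. The other $95\%$ may be correlated
arbitrarily.

The idea is as follows. Rounding a fractional decision perturbs the
number of held assets whose price exceeds the second-stage cutoff. This
is cheap if many prices lie near the cutoff, but it can cost about
$\sqrt k$ if the cutoff falls in a gap. Specific noise fills narrow
gaps. Two scenarios with wide gaps that split the assets differently
must be far apart in factor space. By Gaussian isoperimetry, a few such
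splits then carry almost all the probability, and the rounding can
preserve these exactly.

The closest earlier works are \cite{H12,D14}. Related objectives have
been studied for independent values \cite{MNPR20} and for two linear
functions of a Gaussian vector \cite{BCIL21}. That randomness can shrink
the gap of a linear relaxation is familiar from random knapsack problems
\cite{L82}. Our proof borrows several known ideas. The rounding walk is
a variant of those in \cite{B10,LM15,B19}. The sharp constant comes from
Blichfeldt's device of enlarging a packing by $\sqrt2$ \cite{B29}. The
sampling of coordinates is in the spirit of \cite{CS89,IM98}, and the
first hardness proof adapts the discrepancy reduction of \cite{CNN11}.

Section \ref{sec:f} defines the model. Section \ref{sec:c} proves the
lower bounds, and Section \ref{sec:aa} gives the matching algorithm.
Section \ref{sec:final} lists what remains open.

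\section{The Problem Formulation}\label{sec:f}
Asset $i$ has a known first-stage price $c_i$ and a second-stage price
\begin{equation}\label{eq:model}
f_i=\mu_i+\sigma_i\big(F_i(g)+\kappa\,\varepsilon_i\big).
\end{equation}
Here $g\in\R^d$ and $\varepsilon\in\R^n$ are independent standard normal
vectors. Each $F_i$ has mean zero and is $1$-Lipschitz for the Euclidean
norm. The number $\kappa\in(0,1]$ is fixed, while $d$, $\mu_i$ and
$\sigma_i>0$ are arbitrary. As in any normal model, prices may be
negative. The algorithm may evaluate $F_i$, and we count evaluations,
random samples and real arithmetic at unit cost. The lower bounds concern
ordinary randomized algorithms, with the $F_i$ given by explicit
formulas.

Put $\sigma=\max_i\sigma_i$, $L=\lceil\ln n\rceil+2$ and
\[
\beta=4\kappa+2\kappa^2,\qquad\text{so that}\qquad
\alpha=\max\{0,(1-\beta)/2\}.
\]
Constants may depend on $\kappa$, and $\tO$ hides powers of $L$. We write
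$\phi$ and $\tail$ for the standard normal density and upper tail, and
$z^\pm=\max\{\pm z,0\}$. Gaussian concentration gives
\begin{equation}\label{eq:conc}
\Pr[\,|f_i-\mu_i|\ge t\sigma_i\,]\le 2e^{-t^2/4}.
\end{equation}

Let $1\le k\le n$, and let $h=n-k$ be the number of assets that are never
sold. Let $x_i=1$ if asset $i$ is {\it held} at the first stage and
$x_i=0$ if it is sold. Then $r=\sum_ix_i-h$ assets remain to be sold, and
we require $r\in\{0,\dots,k\}$. DSHP is to maximize
\[
R(x)=\sum_i c_i(1-x_i)+\E\,M(x,f)
\]
over $x\in\{0,1\}^n$, where
\[
M(x,f)=\max\Big\{\sum_if_iz_i:\ 0\le z\le x,\ \sum_iz_i=r\Big\}.
\]
Its optimal value is $OPT$, and the {\it error} of $x$ is $OPT-R(x)$. The
{\it relaxation} allows $x\in[0,1]^n$, still with $r$ an integer.

The {\it surplus} at a price level $\theta$ is
\[
Z_x(\theta)=\sum_ix_i\one\{f_i>\theta\}-r=h-\sum_ix_i\one\{f_i\le\theta\}.
\]
The amount sold at second-stage prices above $\theta$ is
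$r-Z_x(\theta)^-$. So if $x$ and $x'$ have the same $r$, then
\begin{equation}\label{eq:layer}
M(x,f)-M(x',f)=\int_{\R}\big(Z_{x'}(\theta)^--Z_x(\theta)^-\big)\,d\theta .
\end{equation}
For given $x$, $g$, $\theta$ and a set $I$ of assets, define
\[
d_i=F_i(g)+\frac{\mu_i-\theta}{\sigma_i},\qquad
u=\E[Z_x(\theta)\mid g],\qquad
\omega_I=\sum_{i\in I}x_ie^{-d_i^2/2\kappa^2}.
\]
We write $\omega$ when $I$ contains all assets. Finally, let
$\psi(V,u)=\min\{\sqrt V,V/|u|\}$, with $\psi(V,0)=\sqrt V$.

\begin{lemma}\label{lem:basic}
(a) If $Z$ has mean $u$ and variance $V$, then
$\E Z^+-u^+=\E Z^--u^-\le\psi(V,u)$.

(b) The function $\psi$ is increasing and subadditive in $V$, and
$\psi(V,u)\le 1+2V/(1+|u|)$.

(c) Given $g$, the indicators $\one\{f_i>\theta\}$ and $\one\{d_i>0\}$
differ with probability at most $e^{-d_i^2/2\kappa^2}$. Also
$\Var(Z_x(\theta)\mid g)\le\omega$.

(d) If $\sigma_i\le s$ for all $i\in I$, then
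$\int_\R\frac{\omega_I}{1+|u|}\,d\theta=O(sL)$ for every $g$.
\end{lemma}
\begin{proof}
The two differences in (a) are equal because $Z^+-Z^-=Z$. They are at
most $\E(|Z-u|-|u|)^+\le\psi(V,u)$. For (b), $\psi$ is increasing and
concave in $V$ and vanishes at $0$. Its bound follows by treating
$|u|\ge1$ and $|u|<1$ separately. In (c) the probability is
$\tail(|d_i|/\kappa)$, and the indicators are independent given $g$. For
(d), note that $|u|\le n$ and
\[
-\frac{\partial u}{\partial\theta}
=\sum_i\frac{x_ie^{-d_i^2/2\kappa^2}}{\sqrt{2\pi}\,\kappa\sigma_i}
\ge\frac{\omega_I}{\sqrt{2\pi}\,s}.
\]
So the integral is at most $\sqrt{2\pi}\,s\int_{-n}^n du/(1+|u|)$.
\end{proof}

\section{DSHP with Correlated Prices}\label{sec:c}
Both reductions take $\mu_i=0$ and $c_i=\E f_i^+$. Then
$\Delta(x)=\sum_ic_i-R(x)$, which we call the {\it deficit}, is the
expected sum of $f_i^+$ over the assets never sold and of $f_i^-$ over
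those sold at the second stage. Hence
\begin{equation}\label{eq:deficit}
\Delta(x)=\int_0^\infty\E Z_x(\theta)^+\,d\theta
+\int_{-\infty}^0\E Z_x(\theta)^-\,d\theta .
\end{equation}
By \eqref{eq:conc}, the range $|\theta|>L$ contributes $o(1)$ when
$\sigma\le1$. Sampling gives each $c_i$ to within $n^{-2}$, which changes
all revenues by at most $1/n$. It also gives the deficit of any proposed
solution to within $1/n$. So it suffices to prove a gap in the least
deficit. We identify $x\in\{0,1\}^n$ with its set $D$ of held assets.

\subsection{The Case when the specific risk is small}
In {\it 2-2 set splitting} we are given $N$ elements and a family of
$4$-sets. A set is {\it split} by a red-blue coloring if it has two
elements of each color. For some constants $b$ and $\eta>0$, it is NP-hard
to distinguish the following cases when each element lies in between $1$
and $b$ sets \cite{G04,CNN11}:
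\begin{itemize}
\item YES: some coloring splits all the sets;
\item NO: every coloring fails to split at least an $\eta$ fraction.
\end{itemize}
Taking two copies, we may assume that $N$ is even.

\begin{lemma}\label{lem:sets}
From such an instance we can construct, in randomized polynomial time, a
list $S_1,\dots,S_d$ of subsets of $\{1,\dots,n\}$, where $n=4N$ and
$d=\Theta(n)$. The sets have size $n/2$ and come in complementary pairs.
In the YES case some $D$ has $|D\cap S_j|=n/4$ for all $j$. In the NO
case, with probability $1-o(1)$, every $D$ has
$\big||D\cap S_j|-n/4\big|=\Omega(\sqrt n)$ for $\Omega(n)$ indices $j$.
\end{lemma}
\begin{proof}
Take four copies $(v,1),\dots,(v,4)$ of each element $v$. Divide the
$4$-sets greedily into at most $4b$ classes of disjoint sets. Each class
partitions the copies into $N$ blocks of size four. The blocks are
$T\times\{l\}$ for $T$ in the class and $1\le l\le4$, together with
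$\{v\}\times\{1,2,3,4\}$ for each $v$ that the class does not cover. A
random set $S$ is drawn by choosing a uniform class and taking the union
of a uniform half of its blocks. The list consists of $Cn$ independent
draws and their complements, for a large constant $C$.

In the YES case, let $D$ contain copies $1,2$ of the red elements and
copies $3,4$ of the blue ones. It contains half of every block.

In the NO case, fix $D$ and color $v$ according to whether $(v,1)\in D$.
Some class has $\Omega(n)$ blocks $B$ with $e_B=|D\cap B|-2\neq0$.
Condition on that class, and let $X=|D\cap S|-n/4=\sum_{B\subseteq S}e_B$.
Two given blocks are both chosen with a probability $p\le\frac14$, so
\[
\E X^2=(\tfrac12-p)\sum_Be_B^2+p\Big(\sum_Be_B\Big)^2=\Omega(n).
\]
Hoeffding's inequality for sampling without replacement gives
$\E(X-\E X)^4=O(n^2)$, and so $\E X^4=O((\E X^2)^2)$. By the
Paley--Zygmund inequality, $|X|=\Omega(\sqrt n)$ with constant
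probability. A Chernoff bound and a union bound over the $2^n$ sets $D$
finish the proof.
\end{proof}

The DSHP instance has one factor for each set. Take $k=3n/4$,
$\sigma_i=1$ and
\[
o_j(g)=\frac{(g_j-\max_{l\ne j}g_l)^+}{\sqrt2},\qquad
F_i(g)=\sum_{j:\,i\notin S_j}o_j(g)-\sum_{j:\,i\in S_j}o_j(g).
\]
Thus each asset is a portfolio of outperformance options. At most one
$o_j$ is nonzero at any point. So $F_i$ is continuous and piecewise linear
with gradients of norm $1$, and hence $1$-Lipschitz. Its mean is zero
because the sets come in complementary pairs.

\begin{theorem}\label{thm:hard}
Let $0<\kappa<\sqrt{3/2}-1$ and $\delta>0$. Unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time
algorithm for model \eqref{eq:model} has error at most
$\sigma k^{\alpha-\delta}$ with probability $2/3$, even if $k=3n/4$.
Unconditionally, the relaxation can exceed $OPT$ by
$\sigma k^{\alpha-o(1)}$.
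\end{theorem}
\begin{proof}
Suppose that $x$ gives weight $h=n/4$ to every $S_j$. Given $g$, the
numbers $F_i(g)$ weighted by $x$ are symmetric about $0$. Hence $u\le0$
for $\theta>0$, and $u\ge0$ for $\theta<0$. By \eqref{eq:deficit} and
Lemma \ref{lem:basic},
\[
\Delta(x)\le o(1)+\E\int_{-L}^L\psi(\omega,u)\,d\theta=O(L).
\]
This applies to the set $D$ of the YES case. It also applies, in either
case, to $x=(\frac12,\dots,\frac12)$.

Now take any feasible $D$ in the NO case. Put $t=\sqrt{2\ln d}$ and
$\tau=\kappa\sqrt{\ln n}+1$. Let $\mathcal E_j$ be the event that
$g_j\ge t+\sqrt2\,\tau$ and all other factors are at most $t$. These events
are disjoint. Since $d\,\tail(t)\le\frac12$,
\[
\Pr[\mathcal E_j]\ge\tfrac12\tail(t+\sqrt2\,\tau)=n^{-(1+\kappa)^2-o(1)}.
\]
On $\mathcal E_j$ we have $o_j\ge\tau$. An asset with
$|\varepsilon_i|\le\sqrt{\ln n}$ then has price at most $-1$ if it is in
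$S_j$, and at least $1$ otherwise. The expected number of other assets is
$2n\tail(\sqrt{\ln n})=o(\sqrt n)$. Up to this number,
$Z_D(\theta)=n/4-|D\cap S_j|$ for all $|\theta|<1$. Lemma \ref{lem:sets}
and \eqref{eq:deficit} give
\[
\Delta(D)\ge\Omega(n)\cdot n^{-(1+\kappa)^2-o(1)}\cdot\Omega(\sqrt n)
=n^{\alpha-o(1)}.
\]
Since $\alpha>0$, both claims follow.
\end{proof}

\subsection{The Case when prices are jointly normal}
The next theorem shows that the exponent cannot be negative for any
$\kappa$.

\begin{theorem}\label{thm:normal}
There is a constant $c>0$ such that, for every $\kappa\in(0,1]$, no
randomized polynomial-time algorithm has error at most $c\sigma$ with
probability $2/3$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds
for jointly normal prices whose correlation matrix has least eigenvalue
at least $\frac12$.
\end{theorem}
\begin{proof}
For some constants $b$ and $\eta>0$ the following is NP-hard
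\cite{PY91,ALMSS98}. Given $h$ and a graph with $n$ vertices and degrees
at most $b$, decide whether its independence number is at least $2h$ or at
most $2h-\eta n$. We may assume that $\eta n\le2h\le n$. Let $k=n-h$, and
let $f$ be centered normal with covariance $I+A/(2b)\succeq I/2$, where
$A$ is the adjacency matrix. This has the form \eqref{eq:model} with
linear $F_i$ and $\sigma_i=(1+\kappa^2)^{-1/2}$.

Fix $D$, and put $W=Z_D(0)$ and $a=|D|\phi(0)$. We have $\E W=h-|D|/2$ and
$|\E Z_D(\theta)-\E W|\le a|\theta|$. Jensen's inequality in
\eqref{eq:deficit} gives $\Delta(D)\ge(\E W)^2/(2a)$. This exceeds
$1/(2\phi(0))$ if $|\E W|>\sqrt n$.

Suppose instead that $|\E W|\le\sqrt n$. We claim that replacing
$Z_D(\theta)$ by $W-a\theta$ changes \eqref{eq:deficit} by $o(1)$. All
counts involved have a dependency graph of bounded degree. So
$Z_D(\theta)-W+a\theta$ has mean $O(n|\theta|^3)$ and variance
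$O(n|\theta|)$, which handles $|\theta|\le n^{-0.45}$. The fourth central
moments of $Z_D(\theta)$ and $W$ are $O(n^2)$. Using
$\E(X-t)^+\le\E X^4/t^3$, both integrands are
$O(n^{-1}\min\{|\theta|,1\}^{-3})$ for $n^{-0.45}<|\theta|\le L$, and this
integrates to $o(1)$. For $|\theta|>L$ the new integrand is zero when $n$
is large. This proves the claim.

The integral after the replacement is $\E W^2/(2a)$. If $D$ spans $e(D)$
edges, then $\Var W=|D|/4+e(D)\arcsin(\frac1{2b})/\pi$. Therefore
\[
\Delta(D)=\frac1{8\phi(0)}
+\frac{(\E W)^2+e(D)\arcsin(\frac1{2b})/\pi}{2|D|\phi(0)}+o(1).
\]
The middle term is zero for an independent set of size $2h$. In the NO
case $|D|\ge2h-2\sqrt n$ forces $e(D)\ge\eta n/2$, so that term is at least
a positive constant.
\end{proof}

\section{The Approximation Algorithm}\label{sec:aa}
We first show that a short list describes almost all the ways in which a
price gap can split the assets. We then round the relaxation while
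preserving the weight of every set on the list.

\subsection{Separated sets and price patterns}
Let $\gamma$ be the standard Gaussian measure on $\R^d$. The Gaussian
isoperimetric inequality \cite{B75,ST78} says that if the open
$v$-neighborhood of a Borel set has measure $\tail(s)$, then the set has
measure at most $\tail(s+v)$.

\begin{lemma}\label{lem:sep}
Let $2\le\lambda\le n$ and $\tau=\kappa\sqrt{2\ln\lambda}$. Consider
finitely many Borel sets in $\R^d$ at mutual distance at least $2\tau$.
After removing at most $B=O(L^2\lambda^2)$ of them, the rest have total
measure at most $p_0=e^6L\lambda^{-\beta}$.
\end{lemma}
\begin{proof}
Take their open neighborhoods of radius $v=\tau\sqrt{2(1-1/L)}$. Suppose
that a point $z$ lies in $j$ of them, and choose points $z_1,\dots,z_j$ of
the corresponding sets at distance less than $v$ from $z$. Then
\[
4\tau^2j(j-1)\le\sum_{a\ne b}|z_a-z_b|^2\le2j\sum_a|z_a-z|^2
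<4\tau^2j^2(1-1/L).
\]
So $j<L$, and the measures of the neighborhoods sum to at most $L$.

Put $t=2\sqrt{\ln\lambda}$. Remove the sets whose neighborhoods have
measure above $\tail(t)$. There are at most
$L/\tail(t)=O(L^2\lambda^2)$ of them. Any other set has a neighborhood of
measure $\tail(s)$ with $s\ge t$. Its own measure is at most
\[
\tail(s+v)=\int_s^\infty\phi(w)e^{-wv-v^2/2}\,dw\le\tail(s)\,e^{-tv-v^2/2}.
\]
Finally, $tv+v^2/2\ge(1-1/L)\beta\ln\lambda\ge\beta\ln\lambda-6$. Summing
over the sets proves the lemma.
\end{proof}

Let $H_1,\dots,H_q$ be $1$-Lipschitz functions on $\R^d$, where $q\le n$,
and let $x_1,\dots,x_q\in[0,1]$. The {\it pattern} of $g$ is the vector
$a(g)$ with entries $\one\{H_i(g)>0\}$. Define
\[
\dist(a,a')=\sum_ix_i|a_i-a'_i|,\qquad
\rho(g)=\sum_ix_ie^{-H_i(g)^2/2\kappa^2}.
\]

\begin{proposition}\label{prop:list}
For $2\le\lambda\le n$, a randomized polynomial-time procedure finds a
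list of $\tO(\lambda^2)$ patterns with the following property. Except with
probability $\tO(\lambda^{-\beta})$ over the list and an independent
$g\sim\gamma$, the pattern $a(g)$ is within distance
$O(L\lambda)(1+\rho(g))$ of the list.
\end{proposition}
\begin{proof}
It suffices to treat separately each of the $O(L)$ sets
$E=\{g:P\le1+\rho(g)<2P\}$, where $P=1,2,4,\dots$. Take $\tau$, $B$ and
$p_0$ from Lemma \ref{lem:sep}. Call two points {\it close} if their
patterns are within distance $4\lambda P\ln(32B)$.

We claim that if $E'\subseteq E$ is a Borel set with $\gamma(E')\ge4p_0$,
then two independent samples from $\gamma$ conditioned on $E'$ are close
with probability at least $1/(32B)$.

Form a random set $I$ by including each index $i$ independently with
probability $x_i/(4\lambda P)$. Call $g$ {\it deep} if $|H_i(g)|\ge\tau$
for all $i\in I$. For $g\in E$, the indices with $|H_i(g)|<\tau$ have total
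weight at most $\lambda\rho(g)<2\lambda P$. So $g$ is deep with probability
at least $\frac12$. If $w_I$ is the conditional measure of the deep points
in $E'$, then $\E w_I\ge\frac12$.

Partition the deep points of $E'$ by their patterns on $I$. The parts are
at mutual distance at least $2\tau$, since the $H_i$ are $1$-Lipschitz. By
Lemma \ref{lem:sep}, some collection of at most $B$ parts has conditional
measure at least $w_I-\frac14$. By the Cauchy--Schwarz and Jensen
inequalities, the patterns of the two samples agree on $I$ with
probability at least
\[
\E\big[((w_I-\tfrac14)^+)^2\big]/B\ge1/(16B).
\]
Two fixed patterns $a,a'$ agree on $I$ with probability at most
$\exp(-\dist(a,a')/(4\lambda P))$. This is less than $1/(32B)$ if the
points are not close. The claim follows.

The procedure runs for $\lceil384BL\rceil$ rounds. In each round, let $E'$
consist of the points of $E$ that are not close to any point chosen so far.
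Draw $n^6$ samples from $\gamma$, and choose the first that lies in $E'$,
if there is one. While $\gamma(E')\ge4p_0\ge n^{-6}$, a round succeeds
with probability at least $\frac12$. So each round multiplies the
expectation of $\gamma(E')\one\{\gamma(E')\ge4p_0\}$ by at most
$1-1/(64B)$. At the end, $\E\gamma(E')\le4p_0+n^{-6}\le5p_0$. We list the
patterns of the chosen points.
\end{proof}

\subsection{The rounding}
\begin{lemma}\label{lem:walk}
Let $W\subseteq\R^m$ be a subspace of codimension at most $m/4$. In
polynomial time we can sample $z\in W\cap[-1,1]^m$ with a symmetric
distribution, such that at least $m/2$ coordinates equal $\pm1$ and
$\E(a\cdot z)^2\le4|a|^2$ for all $a\in\R^m$.
\end{lemma}
\begin{proof}
Start at $z=0$, and repeat the following step while fewer than $m/2$
coordinates equal $\pm1$. Take an orthonormal basis $(w_l)$ of the vectors
in $W$ that vanish on those coordinates. It has at least $m/4$ members. Let
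$a_l,b_l>0$ be the largest numbers such that $z+a_lw_l$ and $z-b_lw_l$ lie
in the cube. Choose $l$ with probability $\eta/(a_lb_l)$, where $\eta$ is
the normalizing constant. Move to the first point with probability
$b_l/(a_l+b_l)$, and otherwise to the second.

Each step fixes a new coordinate. It has conditional mean zero and
conditional covariance $\eta\sum_lw_lw_l^{T}\preceq\eta I$. Taking traces
and summing over the steps gives $\frac m4\E\sum\eta\le\E|z|^2\le m$. Hence
$\E zz^T\preceq4I$. Finally, multiply $z$ by a random sign.
\end{proof}

Order the assets so that $\mu_1\ge\dots\ge\mu_n$. We may assume that
$\sigma_i\ge\sigma/n$ for all $i$. Indeed, raising smaller values to
$\sigma/n$ while keeping $\sigma_iF_i$ fixed changes every $R(x)$ by at most
$\sigma$. Given a fractional solution $x$, fix an index $p$ with
\begin{equation}\label{eq:pivot}
\sum_{i<p}x_i\le r\le\sum_{i\le p}x_i,
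\end{equation}
and let $J=[\mu_p-\sigma L,\ \mu_p+\sigma L]$.

\begin{lemma}\label{lem:loss}
Let $x'$ be a random fractional solution, independent of $(g,\varepsilon)$,
with $\E x'=x$. Suppose that it always has the same $r$ as $x$ and satisfies
\eqref{eq:pivot}. With $V=\Var(Z_{x'}(\theta)\mid g)$,
\[
R(x)-\E R(x')\le O(\sigma)+\E\int_J\psi(V,u)\,d\theta .
\]
\end{lemma}
\begin{proof}
The expected first-stage revenue is unchanged, so we bound the expectation
of \eqref{eq:layer}. For $\theta\in J$, use
$\E[Z_x(\theta)^-\mid g]\ge u^-$ and Lemma \ref{lem:basic}(a).

Let $\zeta=\max_i|f_i-\mu_i|$. If $\theta<\mu_p-\zeta$, both surpluses are
nonnegative by \eqref{eq:pivot}, and the integrand is zero. If
$\theta>\mu_p+\zeta$, both are nonpositive. The integrand is then linear in
$x'-x$ and averages to zero. So the complement of $J$ contributes at most
$2n\,\E(\zeta-\sigma L)^+$, which is $O(\sigma)$ by \eqref{eq:conc}.
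\end{proof}

The rounding proceeds in phases. In a phase, let
$A=\{i\ne p:0<x_i<1\}$ and $m=|A|\ge16$. Divide $A$ into $O(L)$ {\it
classes}, where the class of scale $s=2^{-j}\sigma$ contains the assets with
$s/2<\sigma_i\le s$. For each class, divide $J$ into {\it cells} of length
$s/L$. The {\it group} $G$ of a cell with left endpoint $\theta_0$ consists
of the assets of that class with $|\mu_i-\theta_0|\le2sL$. We regard groups
of different cells as distinct. To the group we attach
\[
H_i(g)=F_i(g)+\frac{\mu_i-\theta_0}{\sigma_i}\quad(i\in G),
\qquad \Gamma_G=\sqrt{\min\{|G|,k\}}.
\]
The phase {\it protects} the following subsets of $A$.
\begin{itemize}
\item The sets $\{i\in A:i<p\}$ and $\{i\in A:i>p\}$.
\item The consecutive full blocks of $16$ assets in each class, in index
order.
\item For each group $G$ and each $\lambda=2,4,8,\dots$ up to
$\Gamma_G/L^{C}$, the supports of the patterns listed by Proposition
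\ref{prop:list}.
\end{itemize}
Each asset is in $O(L^2)$ groups. A group contributes $\tO(|G|/L^{2C})$
sets, where the hidden factor does not depend on $C$. We fix the constant
$C$ so that the groups contribute at most $m/16$ sets in all. Then at most
$2+m/16+m/16\le m/4$ sets are protected.

\begin{algorithm}[ht]
\caption{Rounding for DSHP in a Lipschitz factor model}\label{alg}
\begin{algorithmic}[1]
\STATE Sample polynomially many price vectors. Solve the sampled relaxation
for each $r\in\{0,\dots,k\}$ by linear programming. Keep the best $x$, and
choose $p$ as in \eqref{eq:pivot}.
\WHILE{$|A|\ge16$}
\STATE Construct the protected sets, and put $s_i=\min\{x_i,1-x_i\}$.
\STATE Sample $z\in\R^A$ by Lemma \ref{lem:walk}, subject to
$\sum_{i\in S}s_iz_i=0$ for every protected set $S$.
\STATE Replace $x_i$ by $x_i+s_iz_i$ for all $i\in A$, and update $A$.
\ENDWHILE
\STATE Draw $U$ uniformly from $[0,1)$, and put
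$x'_i=\lfloor U+\sum_{j\le i}x_j\rfloor-\lfloor U+\sum_{j<i}x_j\rfloor$.
\STATE Sell the assets with $x'_i=0$ now, and the $r$ most valuable
remaining assets at the second stage.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:phase}
One phase decreases $R$ by at most $\tO(\sigma k^\alpha)$ in expectation.
\end{proposition}
\begin{proof}
Condition first on the protected sets. The first two of them preserve $r$
and \eqref{eq:pivot}, so Lemma \ref{lem:loss} applies. Fix $g$ and
$\theta\in J$, and put $X_i=\one\{f_i>\theta\}$. Let $b$ be the indicator of
any disjoint union of protected sets. The change in $x$ has mean zero, is
independent of the prices, and is orthogonal to $b$. Since $s_i^2\le x_i$,
Lemma \ref{lem:walk} gives
\begin{equation}\label{eq:var}
V\le\Var(Z_x(\theta)\mid g)+4\sum_{i\in A}x_i\Pr[X_i\ne b_i\mid g].
\end{equation}
The choice $b=0$ yields $V\le5\,\E[\sum_ix_iX_i\mid g]\le5(k+|u|)$. Thus
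\begin{equation}\label{eq:cap}
\psi(V,u)\le10\sqrt k .
\end{equation}

For a second bound, we choose $b$ class by class. Let $G$ be the group whose
cell contains $\theta$. On $G$, take the vector nearest to $a(g)$ among the
listed patterns and the zero vector. Call its distance $K_G(g)$, so that
$K_G\le|G|$. For $i\in G$ we have $|d_i-H_i|\le2/L\le1$. Hence
$\one\{d_i>0\}\ne a_i(g)$ only if $|d_i|\le1$. By Lemma \ref{lem:basic}(c),
$G$ contributes at most $K_G+O(\omega_G)$ to the sum in \eqref{eq:var}.

The assets of the class outside $G$ with $\mu_i>\theta$ form an initial
segment of the class. Outside $G$, let $b$ indicate the full blocks of this
segment. It differs there from $\one\{\mu_i>\theta\}$ in at most $15$
places. Every asset of the class outside $G$ has
$|\mu_i-\theta|\ge\sigma_iL$. So $\Pr[X_i\ne\one\{\mu_i>\theta\}]=O(1/n)$ by
\eqref{eq:conc}. Altogether,
\[
V=O\Big(\omega+Y+\sum_GK_G\Big),
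\]
where the sum has one group from each class, and $Y=Y(g,\theta)\ge0$ has
mean $O(L)$ for each $\theta$. By subadditivity and \eqref{eq:cap},
\[
\psi(V,u)=O\Big(\psi(\omega,u)+\psi(Y,u)
+\sum_G\min\{\sqrt k,\psi(K_G,u)\}\Big).
\]
By Lemma \ref{lem:basic}(b) and (d), the first two terms have expected
integral $\tO(\sigma)$ over $J$.

Consider one group $G$ of scale $s$, with the function $\rho$ of Proposition
\ref{prop:list}, and put $Q=K_G/(1+\rho)$. Throughout its cell,
$\rho=O(1+\omega_G)$. Indeed, a term with $|H_i|\le L$ has
$d_i^2\le H_i^2+5$, and every other term of $\rho$ is at most $1/n$. Using
$\psi(K_G,u)\le\sqrt{|G|}$ and Lemma \ref{lem:basic}(b), we get
\[
\min\{\sqrt k,\psi(K_G,u)\}
=O\big(1+\min\{Q,\Gamma_G\}\big)\Big(1+\frac{\omega_G}{1+|u|}\Big).
\]
The first factor does not depend on $\theta$. The second has integral
$O(sL)$ over the cell, by Lemma \ref{lem:basic}(d).

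Now average over $g$ and the lists. For a constant $C'$, Proposition
\ref{prop:list} gives $\Pr[Q>C'L\lambda]=\tO(\lambda^{-\beta})$ for each
$\lambda$ that was used. Either none was used and $\Gamma_G=\tO(1)$, or the
largest is within a factor $\tO(1)$ of $\Gamma_G$. Since every such
$\lambda$ is at most $\sqrt k$,
\[
\E\min\{Q,\Gamma_G\}=\tO\Big(1+\sum_\lambda\lambda^{1-\beta}\Big)
=\tO(k^\alpha).
\]
So a cell contributes $\tO(sk^\alpha)$. There are $2\sigma L^2/s$ cells of
scale $s$, and $O(L)$ scales, which proves the bound.
\end{proof}

\begin{theorem}\label{thm:alg}
For every fixed $\kappa\in(0,1]$, Algorithm \ref{alg} runs in expected
polynomial time in model \eqref{eq:model}. With probability at least $2/3$
it returns a feasible solution with error $\tO(\sigma k^\alpha)$.
\end{theorem}
\begin{proof}
For fixed $x$, the value $M(x,f)$ is a $2n\sigma$-Lipschitz function of
$(g,\varepsilon)$. Its average over $T$ samples is therefore within $\sigma$
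of its mean, except with probability $2e^{-T/(8n^2)}$. For fixed $r$,
\eqref{eq:layer} gives $|M(x,f)-M(x',f)|\le2\|f\|_\infty\|x-x'\|_1$. Take a
union bound over a net of solutions for each $r$. With $T$ polynomial in $n$
and $\log(2+\|\mu\|_\infty/\sigma)$, all sampled revenues are accurate to
$O(\sigma)$ with probability $0.99$. In that event, Step 1 gives
$R(x)\ge OPT-O(\sigma)$.

In a phase, at least $m/2$ coordinates have $|z_i|=1$. By symmetry, at least
$m/4$ coordinates become integral in expectation. So the expected number of
phases is $O(L)$. By Proposition \ref{prop:phase}, their total expected loss
is $\tO(\sigma k^\alpha)$.

The final rounding has mean $x$ and leaves integral coordinates unchanged.
It rounds each prefix sum to an adjacent integer, so it preserves $r$ and
\eqref{eq:pivot}. It changes at most $16$ coordinates, and hence
$V\le\omega+256$. By Lemmas \ref{lem:basic} and \ref{lem:loss}, its expected
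loss is $\tO(\sigma)$.

The output is feasible, so its error is nonnegative. Markov's inequality
completes the proof.
\end{proof}

\begin{corollary}\label{cor:normal}
Suppose that the second-stage prices are jointly normal, with arbitrary
means and standard deviations in $(0,\sigma]$. If their correlation matrix
has least eigenvalue at least $0.05$, then DSHP can be solved with error
$\tO(\sigma)$ in randomized polynomial time. If also $c_i\ge\sigma$ for all
$i$, the approximation ratio is $1-\tO(1/k)$.
\end{corollary}
\begin{proof}
The correlation matrix equals $0.05I+0.95K$, where $K$ is the Gram matrix of
some unit vectors $v_i$. So \eqref{eq:model} holds with
$F_i(g)=v_i\cdot g$, $\sigma_i\le\sigma$ and
$\kappa=1/\sqrt{19}>\sqrt{3/2}-1$. Thus $\alpha=0$. For the last claim,
selling $k$ assets at once shows that $OPT\ge k\sigma$.
\end{proof}

By Theorem \ref{thm:normal}, the additive bound in Corollary
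\ref{cor:normal} is tight up to logarithmic factors unless
$\mathrm{NP}\subseteq\mathrm{BPP}$.

\section{Conclusion}\label{sec:final}
For two-stage DSHP with Lipschitz functions of Gaussian factors and
independent Gaussian specific risk, the optimal exponent of the additive
error is $\max\{0,\frac32-(1+\kappa)^2\}$, assuming
$\mathrm{NP}\not\subseteq\mathrm{BPP}$. The upper bound does not depend on
the number of factors.

Three questions remain open. First, our polynomial lower bound uses
nonlinear prices. Polylogarithmic error may be possible for all jointly
normal prices, with no condition on the correlation matrix. Second, we do
not know whether the logarithmic factors can be removed above the threshold.
Third, it would be interesting to find the corresponding threshold when
there are more than two stages.

\end{document}
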